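\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Periodic recurrence of large avalanches in randomly driven directed sandpiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the conservative two-dimensional directed sandpile of Dhar and
Ramaswamy in its stationary state, with grains added to the top row at random
places and times. Its successive avalanches are often treated as independent.
We prove that in the limit of large depth the dynamics is periodic. The period
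is the mean time between two topplings of a site. During $k$ periods a site at
depth $t$ topples exactly $k$ times, except with probability
$(2K+o(1))/\ln(t/k^2)$ as $t/k^2\to\infty$, where $K=2.1565\ldots$ is the
complete elliptic integral of modulus $\sqrt3/2$. For $k\gg\sqrt t$ the number
of topplings is asymptotically Gaussian. In a region at depth of order $t$ and
of width of order $\sqrt t$, the avalanches of any given period $k=o(\sqrt t)$
coincide, with probability tending to one, with the basins of one fixed
Scheidegger river network. The basins topple with asymptotically independent
uniform phases. Consequently almost all avalanches of duration at least $t$ are
repeated site by site below depth $\varepsilon t$. In the $L\times L$ automaton
driven at a rate $0<r\le1$ this occurs at depths $1\ll t\ll L$, with a period of
$2L/r$ steps. The concentration of the number of topplings, for fixed $k$ and
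without the rate, is proved for layered directed sandpiles in every dimension
greater than one.
\end{abstract}

\maketitle

\section{Introduction}

Sandpile automata were introduced to explain how a steadily driven system can
produce events of all sizes \cite{BTW}. Most exact results about them describe
one avalanche at a time. In the directed automaton of Dhar and Ramaswamy
\cite{DR} the two boundaries of an avalanche are random walks, and its duration
has a distribution decaying as $t^{-3/2}$. An avalanche has the same law as a
basin of the Scheidegger river network \cite{Sch,DD-rev}. Much less is known
about the \emph{sequence} of avalanches. Yet it is the sequence which determines
the behavior at a finite driving rate, and whether large events can be
predicted.

Tadi\'c and Priezzhev \cite{TP} pointed out that an exact theory of critical
systems at finite driving rates was missing, and proposed the directed automaton
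as a test case. When at most one grain is added per step, the avalanches follow
one another down the lattice without colliding and form a queue. The analysis of
this queue in Ref.~\cite{TP} assumes that different avalanches are independent.
The simulations there found weak correlations which, curiously, grew slowly
with the distance between the avalanches in the queue. Later Rajesh \cite{Raj}
found the scaling of the joint distribution of two avalanches started at
neighboring sites. Recently Shah \cite{Shah} showed that large events are partly
predictable from the local waiting times, whose simulated distribution has a
peak at a position independent of the size of the events.

In this work we determine the joint law of the large avalanches. Although the
driving is random, the deep part of the pile runs through the same avalanches
again and again. At depth $t$ it keeps time for of order $\sqrt t$ periods. The
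probability of an error vanishes only as $1/\ln t$, and we compute its amplitude
exactly.

Periodicity under \emph{regular} driving is well known \cite{Dhar90,Gab}. If
every top site receives exactly two grains, then every site topples once and the
configuration is restored. Under random driving, a finite fraction of the top
sites topple too often or too seldom in one period. Each such error, taken
alone, spreads as a critical avalanche, and the mean number of sites it affects
is the same in every row. What has to be proved is that errors of opposite signs
destroy each other completely.

The boundaries of the erroneous regions form a system of two kinds of
annihilating particles. For a related system with periodic initial conditions,
Dandekar \cite{Dan} predicted a correction $1/\ln t$ to the particle density and
observed it in simulations. His argument, which builds on Ref.~\cite{MDG}, uses
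the independent interval approximation and leaves the amplitude undetermined.
The form of our logarithmic law was thus anticipated in another context. To our
knowledge its proof, its amplitude and the recurrence of avalanches are new. The
strategy of proving a rate equation whose coefficient comes from a two-body
problem is that of van den Berg and Kesten \cite{BK} for coalescing walks in
high dimensions. We solve our two-body problem with the classical Weierstrass
representation of the Schwarz minimal surface \cite{Nit}.

In Sec.~II we define the model and state the results. In Sec.~III we derive a
convexity inequality which gives the concentration of the number of topplings in
any dimension. The logarithmic law is proved in Sec.~IV and the recurrence of
avalanches in Sec.~V. Section~VI contains a discussion.

\section{Periodic queues of Dhar-Ramaswamy avalanches}

Row $t=0,1,2,\dots$ of the lattice consists of the sites $(t,x)$ with
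$x\in\Z+t/2$. The \emph{parents} of $(t+1,x)$ are $(t,x\pm\frac12)$. A site
holding at least two grains topples and sends one grain to each of its two
children. At time $\tau=0$ the heights $h(t,x)$ are independent and uniform on
$\{0,1\}$. Each top site receives grains according to its own Poisson process
$A_x(\tau)$ of rate $2$. An \emph{avalanche} is the set of sites toppled by one
grain, and its time is the arrival time of that grain. The finite lattice and
the finite driving rate of Ref.~\cite{TP} are treated in
Corollary~\ref{cor:rate}.

Let $N_t(x;\tau)$ be the number of topplings at $(t,x)$ caused by the grains
which arrive in $(0,\tau]$. Then
$N_0(x;\tau)=\lfloor (A_x(\tau)+h(0,x))/2\rfloor$ and
\begin{equation}
N_{t+1}(x;\tau)=\Big\lfloor\frac{N_t(x-\frac12;\tau)+N_t(x+\frac12;\tau)+h(t+1,x)}{2}\Big\rfloor .
\label{rec}
\end{equation}
In particular $\E N_t(x;\tau)=\tau$. The new height of a site is its old height
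plus its inflow, modulo $2$, and the inflow depends only on the driving and on
the higher rows. Hence, given the driving, the heights at time $\tau$ are again
independent and uniform, and the process is stationary.

Let
\begin{equation}
K=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-\frac34\sin^2\theta}}=2.1565\ldots
\label{K}
\end{equation}
The sign $\sim$ will mean that the ratio of the two sides tends to one.

\begin{theorem}\label{th:log}
Let $k\ge1$ be an integer, which may depend on $t$, and let $N=N_t(x;k)$.
If $t/k^2\to\infty$, then
\begin{equation}
\Prob(N=k+1)\sim\Prob(N=k-1)\sim\frac{K}{\ln(t/k^2)},\qquad
\Prob(N\ne k)\sim\operatorname{Var}N\sim\frac{2K}{\ln(t/k^2)} .
\label{main}
\end{equation}
If $t\to\infty$ and $t/k^2\to0$, then $N-k$ is asymptotically normal with
variance $k/(2\sqrt{\pi t})$.
\end{theorem}

In the \emph{Scheidegger network} every site below the top row chooses one of
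its parents by an independent fair coin. Following the choices upward gives the
\emph{ancestors} of a site, which form a random walk. The basin $\cT_x$ of the
\emph{root} $x$ is the set of sites whose ancestor in row $0$ is $x$. For $M>1$
put
\[
\cB_M=\{(n,x):\ t/M\le n\le Mt,\ |x|\le M\sqrt t\}.
\]

\begin{theorem}\label{th:net}
Fix $M>1$. For each $t$ the sandpile can be coupled with a Scheidegger network
and with phases $\varphi_x$, uniform on $(0,1)$ and independent of each other
and of the network, in the following way. For every $\varepsilon>0$ and every
choice of integers $k=k(t)\ge0$ with $k^2/t\to0$, with probability tending to
one as $t\to\infty$:
\begin{enumerate}
\item[(i)] the nonempty intersections with $\cB_M$ of the avalanches in the time
interval $(k,k+1]$ are exactly the nonempty sets $\cT_x\cap\cB_M$, each
occurring once;
\item[(ii)] each such set $\cT_x\cap\cB_M$ topples at a time within
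$\varepsilon$ of $k+\varphi_x$;
\item[(iii)] all heights in $\cB_M$ at time $k$ equal those at time $0$.
\end{enumerate}
\end{theorem}

The network and the phases do not depend on $k$. In the next statement a
fraction means a ratio of mean numbers per unit time and unit width, in the
stationary process.

\begin{corollary}\label{cor:rep}
Let $\varepsilon>0$, and let $k\ge1$ be an integer with $k^2/t\to0$. Call two
avalanches copies if they topple the same sites in all rows
$n\ge\varepsilon t$. Among the avalanches which reach row $t$, a fraction
tending to one have both an earlier and a later copy at a time distance between
$k-\varepsilon$ and $k+\varepsilon$.
\end{corollary}

The automaton of Ref.~\cite{TP}, without dissipative defects, has $L$ rows of
$L$ sites with periodic horizontal boundary conditions. In each step a grain is
added with probability $r$ at a uniformly chosen top site, and every running
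avalanche advances by one row. We consider its stationary state and count idle
steps as well as busy ones.

\begin{corollary}\label{cor:rate}
Let $0<r\le1$, $t<L$ and $t/k^2\to\infty$. The number of topplings of a site in
row $t$ during $\lfloor 2kL/r\rfloor$ consecutive steps differs from $k$ with
probability asymptotic to $2K/\ln(t/k^2)$. If $t=o(L)$, then
Theorem~\ref{th:net} and Corollary~\ref{cor:rep} hold with $2L/r$ steps as the
unit of time.
\end{corollary}

Finally, consider a general layered directed sandpile. Its rows are copies of
$\Z^d$, $d\ge1$, and $e_1,\dots,e_m\in\Z^d$ are not all equal. A site $(t,x)$
with at least $m$ grains sends one grain to each $(t+1,x+e_i)$. The initial
heights are independent and uniform on $\{0,\dots,m-1\}$, and the top sites are
driven by independent Poisson processes of rate $m$.

\begin{theorem}\label{th:univ}
In every such sandpile, $\E(N_t(x;k)-k)^2\to0$ as $t\to\infty$ for each fixed
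integer $k\ge1$.
\end{theorem}

We shall use some standard facts \cite{DR,DD-rev}. The \emph{lazy walk} makes
steps $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Its transition
probabilities are $q_n(x)=4^{-n}\binom{2n}{n+x}$, and
\begin{equation}
q_n(x)\le q_n(0)\,e^{-x^2/2n},\qquad q_n(0)\sim(\pi n)^{-1/2}.
\label{q}
\end{equation}
Started at $1$, it avoids $0$ for $n$ steps with a probability $p_n$ of order
$(n+1)^{-1/2}$. In each row the basins are intervals, ordered like their roots.
The total width of the basins of an interval of roots is a lazy walk absorbed at
$0$. Thus a basin reaches row $n$ with probability $p_n$, in which case we say
that its root \emph{survives} to $n$. An avalanche which has toppled its top
site has the law of a basin.

Reimer's inequality \cite{Rei} states that, for independent coins, the
probability that two events are certified by disjoint sets of coins is at most
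the product of their probabilities. Different basins are disjoint, so for
$x\ne y$ and sets of sites $F,F'$,
\begin{equation}
\Prob(\cT_x\text{ meets }F,\ \cT_y\text{ meets }F')\le
\Prob(\cT_x\text{ meets }F)\,\Prob(\cT_y\text{ meets }F').
\label{reimer}
\end{equation}
In particular, the number $\cN$ of roots in a given set whose basins meet $F$
satisfies $\E\cN^2\le\E\cN+(\E\cN)^2$.

\section{Universality of the period}

For integer $k$ the error $u_t(x)=N_t(x;k)-k$ also obeys Eq.~(\ref{rec}). We
therefore study this recursion for arbitrary independent, identically
distributed integers $u_0(x)$ of mean zero and variance $0<v<\infty$,
independent of the heights below row $0$. Let $P$ be the operator which averages
over the parents. Given row $t$, the values $u_{t+1}(x)$ are independent, and
each is an unbiased rounding of $Pu_t(x)$ to one of the two nearest integers.
This is also true in the general layered sandpile. Everything in this Section
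applies to that case, if $q_n$ is read as the law of the difference of two
independent $n$-step walks generated by $P$.

The recursion is increasing in $u_0$ and in $h$. If $u$ and $u'$ evolve with the
same heights, then $u_{t+1}-u'_{t+1}$ either vanishes or has the sign of its
conditional mean $P(u_t-u'_t)$. Hence
\begin{equation}
\E|u_t-u'_t|\le P^{t-s}\,\E|u_s-u'_s|,\qquad s\le t.
\label{contr}
\end{equation}
By Harris' inequality \cite{Har}, increasing functions of independent variables
have nonnegative covariance. Put $G_t(x)=\E[u_t(y)u_t(y+x)]$. If $f$ and $g$ are
increasing and $1$-Lipschitz, then $u-f(u)$ and $u-g(u)$ are increasing too, so
as in Ref.~\cite{New},
\begin{equation}
0\le\operatorname{Cov}\big(f(u_t(y)),g(u_t(y+x))\big)\le G_t(x).
\label{cov}
\end{equation}

Write $u_\pm=\max(\pm u,0)$ and $\chi(i)=|i|(|i|-1)/2$, and define
\[
a_t=\E(u_t)_+=\E(u_t)_-,\qquad \beta_t^\pm=\E\chi((u_t)_\pm),\qquad
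\beta_t=\beta_t^++\beta_t^-,\qquad V_t=\E u_t^2=2a_t+2\beta_t .
\]
For a convex function $f$ on $\Z$, the mean of $f$ at an unbiased rounding of an
average is at most the average of $f$. Hence all these quantities are
nonincreasing in $t$.

\begin{lemma}\label{lem:conv}
Let $s\le t$, and write $u=u_s(y)$, $u'=u_s(y+x)$. Then
\begin{align}
V_s-V_t&\ge\sum_x q_{t-s}(x)\,\E\chi(u-u'),\label{dissV}\\
2\beta^+_t&\le\sum_x q_{t-s}(x)\,\E[u_+u'_+-\min(u_+,u'_+)].\label{dissb}
\end{align}
\end{lemma}

\begin{proof}
Take either of the pairs
\begin{align*}
f(i)&=i^2/2, & \Gamma(i,j)&=ij+|i-j|/2=f(i)+f(j)-\chi(i-j),\\
f(i)&=\chi(i_+), & \Gamma(i,j)&=i_+j_+-\min(i_+,j_+)=f(i)+f(j)-\chi(i_+-j_+).
\end{align*}
In both cases $\Gamma$ is convex in each argument, and it equals $f(i)+f(j)$
when $|i-j|\le1$. Let $W_n(x)=\E\Gamma(u_n(y),u_n(y+x))$. For $x\ne0$ the two
roundings are independent, so convexity gives $W_{n+1}(x)\le(q_1*W_n)(x)$. For
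$x=0$ the two arguments are the same rounding $R$. A conditionally independent
copy $R'$ has $|R-R'|\le1$, so
$\E\Gamma(R,R)=2\E f(R)=\E\Gamma(R,R')$, and the same bound holds. Iterating,
$2\E f(u_t)=W_t(0)\le\sum_xq_{t-s}(x)W_s(x)$. These are the two claims.
\end{proof}

We have $\chi(i-j)\ge i_+j_-+i_-j_+$ and
$\chi(i-j)\ge\chi(i)+\chi(j)-ij$. Averaging these inequalities and using
Eq.~(\ref{cov}) gives
\begin{equation}
\E\chi(u-u')\ge a_s^2+\beta_s-2G_s(x).
\label{far}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:univ}]
Fix $s$ and let $t\to\infty$ in Eq.~(\ref{dissV}). The function $G_s$ has finite
support, and $q_{t-s}(x)\to0$ for every $x$. Hence
$V_s-\lim_tV_t\ge a_s^2+\beta_s$. The left side tends to zero as $s\to\infty$,
and therefore so does $V_s=2a_s+2\beta_s$.
\end{proof}

\section{The logarithmic law}

We return to the two-dimensional lattice and assume that $\E u_0^4\le bv^2$,
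which implies $v\ge1/b$. Put $\lambda_t=\ln(t/v^2)$. The positive constants
$c,C$ may change from line to line. They, and the error terms as
$\lambda_t\to\infty$, depend only on $b$. We shall prove that
\begin{equation}
a_t\sim K/\lambda_t\quad\text{and}\quad\beta_t\le\lambda_t^{-10}
\qquad\text{as }\lambda_t\to\infty .
\label{goal}
\end{equation}
Thus the amplitude does not depend on the distribution of the driving.

\subsection{Correlations in a row}

Let $\nabla u_t=u_t(y+1)-u_t(y)$ and $D_t=\E(\nabla u_t)^2$.

\begin{lemma}\label{lem:corr}
For $t\ge1$,
\begin{align}
G_t(x)&\le V_t\,e^{-x^2/2t},\label{gauss}\\
\Prob(|\nabla u_t|\ge2)&\le V_t-V_{t+1},\label{steep}\\
D_t&\le2p_tV_t,\label{grad}\\
V_t-vq_t(0)&\le C\big(1+v^{1/2}t^{-1/4}\big).\label{var}
\end{align}
\end{lemma}

\begin{proof}
Let $\rho_t$ be the probability that $\nabla u_t$ is odd. Then
$G_{t+1}=q_1*G_t+\frac14\rho_t\delta_0$, so that
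\begin{equation}
G_t(x)=vq_t(x)+\tfrac14\sum_{j<t}\rho_j\,q_{t-1-j}(x).
\label{duh}
\end{equation}
With Eq.~(\ref{q}) this gives Eq.~(\ref{gauss}). At $x=0$ the recursion reads
$V_t-V_{t+1}=(D_t-\rho_t)/4$, which gives Eq.~(\ref{steep}). On $x\ge1$ the
function $G$ solves the heat equation of the lazy walk, with zero initial values
and boundary values $V_j\ge V_t$ for $j\le t$. Hence $G_t(1)\ge(1-p_t)V_t$. This
is Eq.~(\ref{grad}), since $D_t=2V_t-2G_t(1)$.

The function $S_j(x)=\E|u_j(y+x)-u_j(y)|$ vanishes at $0$ and is at most
$2V_j^{1/2}$. By convexity $S_{j+1}\le q_1*S_j$ for $x\ne0$. Running the absorbed
walk for $\lceil j/2\rceil$ steps, we get
$\rho_j\le S_j(1)\le2p_{\lceil j/2\rceil}V_{\lfloor j/2\rfloor}^{1/2}$. Let
$\Theta=\sup_jV_j/(1+v(j+1)^{-1/2})$, which is finite. Equation~(\ref{duh})
yields
\[
V_t-vq_t(0)\le C\Theta^{1/2}\sum_{j<t}
\frac{1+v^{1/2}(j+1)^{-1/4}}{(j+1)^{1/2}(t-j)^{1/2}}
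\le C\Theta^{1/2}\big(1+v^{1/2}t^{-1/4}\big).
\]
Therefore $\Theta\le C+C\Theta^{1/2}$. So $\Theta\le C$, and Eq.~(\ref{var})
follows.
\end{proof}

By Eq.~(\ref{grad}), for an interval $I$ of row $t$,
\begin{equation}
\Prob(u_t\ne0\text{ somewhere in }I)\le V_t\,(1+2|I|p_t).
\label{block}
\end{equation}

\subsection{Bounds for the density of errors}

\begin{lemma}\label{lem:bounds}
For all $t\ge1$,
\begin{equation}
a_{2t}\ge(1-CV_t)\,a_t .
\label{slow}
\end{equation}
If $\lambda=\lambda_t$ is large enough, then
\begin{equation}
V_t\le C\ln\lambda/\lambda,\qquad\beta_t\le\lambda^{-10},\qquad a_t\ge c/\lambda .
\label{apriori}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Upper bounds.} Put $s_j=\lceil v^2\rceil\lceil\lambda\rceil^j$ and
$J=\lfloor\lambda/(3\ln\lambda)\rfloor$, so that $s_{2J}\le t$. By
Eq.~(\ref{var}), $V_{s_j}\le C$. For $n=s_{j+1}-s_j$, at least half of the mass
of $q_n$ lies on $|x|\ge c\sqrt n$. For these $x$ we have
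$G_{s_j}(x)\le Ce^{-c\lambda}$ by Eq.~(\ref{gauss}). Equations~(\ref{dissV}) and
(\ref{far}) give
\[
V_{s_{j+1}}\le V_{s_j}-cV_{s_j}^2+Ce^{-c\lambda}.
\]
As long as $V_{s_j}\ge1/\lambda$, each step increases $1/V_{s_j}$ by at least a
constant. Hence $V_{s_J}\le C/J$, which is the first bound.

The expectation in Eq.~(\ref{dissb}) is always at most $2\beta_s^+$. Also
$i_+j_+-\min(i_+,j_+)\le i_+(j-1)_++(i-1)_+j_+$ and $(i-1)_+\le\chi(i_+)$, so by
Eq.~(\ref{cov}) it is at most $2a_s\beta_s^++2G_s(x)$. For $j\ge J$ we have
$a_{s_j}\le\frac12$, and therefore
$\beta^+_{s_{j+1}}\le\frac34\beta^+_{s_j}+Ce^{-c\lambda}$. The same holds for
$\beta^-$, because the rounding is symmetric under $u\to-u$. Thus
$\beta_t\le C(3/4)^J+Ce^{-c\lambda}\le\lambda^{-10}$.

\emph{Lower bounds.} Evaluate $X=P^t(u_t)_+$ and $Y=P^t(u_t)_-$ at a fixed site
of row $2t$. Jensen's inequality gives
$a_{2t}\ge\E(X-Y)_+=a_t-\E\min(X,Y)$. Divide row $t$ into consecutive intervals
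of $\lceil\sqrt t\,\rceil$ sites. Let $\pi_i\le Ce^{-ci^2}$ be their weights
under $P^t$, and let $X_i,Y_i$ be their contributions to $X,Y$. By Harris'
inequality and Eq.~(\ref{block}),
\[
\E\min(X_i,Y_j)\le\E[X_i\one\{Y_j>0\}]\le C\pi_i\,a_tV_t ,
\]
and the same holds with $\pi_j$ in place of $\pi_i$. Since
$\min(X,Y)\le\sum_{i,j}\min(X_i,Y_j)$ and $\sum_{i,j}\min(\pi_i,\pi_j)\le C$, we
obtain Eq.~(\ref{slow}).

Now let $t_j=2^j\lceil C_0v^2\rceil$, with $C_0$ so large that the upper bounds
apply at $t_0$ and the factor in Eq.~(\ref{slow}) exceeds $\frac12$ there. The
variable $Z=P^{t_0}u_0$ has $\E Z^2=vq_{t_0}(0)\ge c$ and
$\E Z^4\le(3+b)(\E Z^2)^2$. By the inequalities of Jensen and H\"older,
$a_{t_0}\ge\E Z_+\ge c$. Equation~(\ref{slow}) and $V=2a+2\beta$ give
\[
1/a_{t_{j+1}}\le(1+C\beta_{t_j})/a_{t_j}+C .
\]
As $\sum_j\beta_{t_j}\le C$, we get $1/a_{t_j}\le C(j+1)$, which is the last
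bound.
\end{proof}

\subsection{Case of two opposite errors}

For initial values $\sigma(x)\in\{-1,0,1\}$ the recursion has the same law as
the following process $\eta_n$ on a Scheidegger network. A site copies the value
of its chosen parent, unless its parents have the values $1$ and $-1$, in which
case it takes the value $0$.

Start from $\sigma=\delta_0-\delta_g$. Define the \emph{loss}
\[
\ell_n(g)=1-\E\,\#\{x:\eta_n(x)=1\},\qquad\ell(g)=\lim_{n\to\infty}\ell_n(g).
\]
It is even in $g$. Put $\kappa=1/K$.

\begin{lemma}\label{lem:two}
We have $\ell(g)\sim\kappa/g$ as $g\to\infty$. Moreover, for $n,g_0\ge1$,
\begin{equation}
0\le\ell(g)-\ell_n(g)\le p_n,\qquad\sum_{g>g_0}\ell_n(g)\le C\sqrt n/g_0 .
\label{tail}
\end{equation}
Consequently, if $n_1\to\infty$ and $n_2/n_1\to\infty$, then
\begin{equation}
\sum_{g\ne0}\big[\ell_{n_2}(g)-\ell_{n_1}(g)\big]\sim\kappa\ln(n_2/n_1).
\label{sumloss}
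\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the walls.} Let $g\ge1$. The configuration is described by four
walls $X_1<X_2\le X_3<X_4$, started at $-\frac12,\frac12,g-\frac12,g+\frac12$.
They bound $w_1=X_2-X_1$ ones and $w_2=X_4-X_3$ minus ones. Let $T$ be the first
time at which $w_1w_2=0$. Before $T$ the walls make independent fair steps
$\pm\frac12$, except at a \emph{contact} $X_2=X_3$, where $X_2$ steps to the
left and $X_3$ to the right. Hence $\ell_n(g)$ is half the mean number of
contacts before time $\min(n,T)$. The future loss from any state is at most
$w_1$.

Couple the walls with free walks $\bar X_i$, which use fair steps at contacts
too. Their widths $\bar w_1,\bar w_2$, absorbed at zero, are independent lazy
walks, and $w_i\le\bar w_i$ up to time $T$. Therefore
\begin{equation}
\Prob(T>n)\le p_n^2,\qquad\E[w_1(n);T>n]\le p_n .
\label{life}
\end{equation}
This proves the first part of Eq.~(\ref{tail}).

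For the second part, let $m$ be the minimum of $n$ and the absorption time of
$\bar w_2$. Then $\E m\le C\sqrt n$. Let $\Delta_i$ be the largest absolute
displacement of $\bar X_i$ up to time $m$. The two systems agree until the first
contact, and $\bar w_1$ is a martingale. Hence
\[
\ell_n(g)\le\E[\bar w_1(m);\ \Delta_2+\Delta_3\ge g-1],\qquad
\sum_{g>g_0}\ell_n(g)\le\frac{C}{g_0}\,\E[\bar w_1(m)(\Delta_2^2+\Delta_3^2)] .
\]
Condition on $\bar X_3$ and $\bar X_4$, which fixes $m$ and $\Delta_3$. This
gives $\E[\bar w_1(m)\Delta_3^2]=\E\Delta_3^2$, which is at most $C\E m$ by
Doob's inequality. For fixed $m$, weight the law of $\bar X_1,\bar X_2$ by
$\bar w_1(m)$. Under the weighted law $\bar w_1$ is a submartingale, with final
second moment $\E\bar w_1(m)^3=1+3m/2$. Given $\bar w_1$, the midpoint of the
pair makes at most $m$ independent fair steps $\pm\frac12$. Doob's inequality
now gives $\E[\bar w_1(m)\Delta_2^2]\le C\E m$. This proves Eq.~(\ref{tail}).

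It follows that $\sum_{g\ne0}\ell_n(g)=2\sum_{1\le g\le\sqrt n}\ell(g)+O(1)$.
Thus it remains only to show that $\ell(g)\sim\kappa/g$.

\emph{Step 2: a harmonic function.} Use the coordinates
\[
\mathbf p=(x,y,z)=\Big(\frac{w_1}{\sqrt2},\ \frac{w_2}{\sqrt2},\
\frac{X_3+X_4-X_1-X_2}{2}\Big),\qquad
\boldsymbol\nu=\Big(-\frac1{\sqrt2},-\frac1{\sqrt2},1\Big).
\]
Then $X_3-X_2=\boldsymbol\nu\cdot\mathbf p$, and $\mathbf p$ moves in the cone
$x,y,\boldsymbol\nu\cdot\mathbf p\ge0$. Away from contacts its steps are
symmetric, with covariance matrix $\frac14$ times the identity. At a contact the
mean step is $\boldsymbol\nu/2$. We therefore look for a harmonic function which
vanishes on the faces $x=0$ and $y=0$ and has
$\boldsymbol\nu\cdot\nabla H=-1$ on the contact face. Put
\[
\zeta=\frac{x+iy}{|\mathbf p|+z},\qquad
\mathbf e(\zeta)=\big(1-\zeta^2,\ i(1+\zeta^2),\ -2\zeta\big),\qquad
\Pi(\zeta)=1-14\zeta^4+\zeta^8 .
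\]
On the cone $|\zeta|\le\zeta_0=(2-\sqrt3)^{1/2}$. In this closed disc $\Pi$
vanishes only at the simple zeros $\pm\zeta_0,\pm i\zeta_0$. For $0<\mu\le1$
define
\begin{equation}
\mathbf F_\mu(\zeta)=4\kappa\operatorname{Im}\int_0^\zeta
\frac{\mathbf e(\xi)\,d\xi}{\sqrt{\Pi(\mu\xi)}},\qquad
H_\mu(\mathbf p)=\mathbf p\cdot\mathbf F_\mu(\zeta(\mathbf p)).
\label{H}
\end{equation}
The function $H_\mu$ is homogeneous of degree one. For $\mu<1$ it is smooth in a
neighborhood of the cone without its apex. The singularities are integrable, so
$\mathbf F_\mu\to\mathbf F_1$ uniformly on the disc as $\mu\to1$.

One checks that $\mathbf p\cdot\mathbf e(\zeta(\mathbf p))=0$ and
$\mathbf e\cdot\mathbf e=0$. The first identity gives
$\nabla H_\mu=\mathbf F_\mu$. Differentiating it shows that $\nabla\zeta$ is
parallel to $\mathbf e$, so the second gives
$\operatorname{div}\mathbf F_\mu=0$. Thus $H_\mu$ is harmonic. For real $\zeta$
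only the second component of $\mathbf F_\mu$ can be nonzero, and for imaginary
$\zeta$ only the first. Hence $H_\mu=0$ on $y=0$ and on $x=0$. Near $\zeta=0$ we
have $\mathbf F_\mu=4\kappa(\operatorname{Im}\zeta,\operatorname{Re}\zeta,0)
+O(|\zeta|^2)$, so $H_\mu(x,y,1)=2\kappa xy+O(|x|^3+|y|^3)$. At the starting
point $\mathbf p_0=(2^{-1/2},2^{-1/2},g)$ this gives
\begin{equation}
H_\mu(\mathbf p_0)=\kappa/g+O(g^{-2}).
\label{start}
\end{equation}

On the contact face put $\zeta=e^{i\pi/4}\omega$. The face becomes an arc of the
circle $\bar\omega=(1-\omega)/(1+\omega)$, and
\[
\frac{\boldsymbol\nu\cdot\mathbf e(\zeta)\,d\zeta}{\sqrt{\Pi(\zeta)}}=i\Omega,
\qquad\Omega=\frac{(\omega^2-2\omega-1)\,d\omega}{\sqrt{1+14\omega^4+\omega^8}} .
\]
Under $\omega\mapsto(1-\omega)/(1+\omega)$ the quadratic factor is multiplied by
$2(1+\omega)^{-2}$, the differential by $-2(1+\omega)^{-2}$, and the square root
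by $4(1+\omega)^{-4}$. The last sign is read off at the fixed point $\sqrt2-1$.
Thus $\bar\Omega=-\Omega$ along the arc. So $i\Omega$ is real there, and
$\boldsymbol\nu\cdot\mathbf F_1$ is constant on the face. We evaluate the
constant at the end point $\zeta_0$. The substitutions $s=\xi^{-1}-\xi$ and
$s=\sqrt2/\cos\theta$ give
\[
\int_0^{\zeta_0}\frac{(1+\xi^2)\,d\xi}{\sqrt{\Pi(\xi)}}
=\int_{\sqrt2}^\infty\frac{ds}{\sqrt{(s^2-2)(s^2+6)}}=\frac{K}{2\sqrt2}.
\]
Hence $\boldsymbol\nu\cdot\mathbf F_1=-\kappa K=-1$ on the contact face.

\emph{Step 3: return to the lattice.} Given $\delta>0$, fix $\mu<1$ such that
$|\boldsymbol\nu\cdot\nabla H_\mu+1|\le\delta$ on the contact face. Constants
may now depend on $\mu$. By Taylor's formula and homogeneity, the mean increment
of $H_\mu(\mathbf p_n)$ is $O(z^{-3})$ away from contacts. At a contact it is
within $\delta/2+O(z^{-1})$ of $-\frac12$.

Let $S$ be the minimum of $T$, of $g^3$, and of the first time at which
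$z\le g^{1/2}$. By Eq.~(\ref{life}), $\E S=O(\ln g)$. The steps before $S$ which
are not contacts therefore contribute $O(g^{-3/2}\ln g)$. Both
$|H_\mu(\mathbf p_S)|$ and the future loss from $\mathbf p_S$ are at most
$Cw_1(S)\one\{S<T\}$. The coordinate $z$ is a submartingale with bounded steps.
By Azuma's inequality it reaches $g^{1/2}$ within $g^{7/4}$ steps with
probability at most $\exp(-cg^{1/4})$. Since $w_1\le2z$, Eq.~(\ref{life}) gives
\[
\E[w_1(S);S<T]\le p_{g^3}+Cg^{1/2}\big(e^{-cg^{1/4}}+g^{-7/4}\big)=o(1/g).
\]
Summing the mean increments up to $S$, we find
$|H_\mu(\mathbf p_0)-\ell(g)|\le(\delta+o(1))\,\ell(g)+o(1/g)$. As $\delta$ is
arbitrary, Eq.~(\ref{start}) completes the proof.
\end{proof}

\subsection{Case of a small density of errors}

We next prove an integrated form of the rate equation
$da/d\ln t=-\kappa a^2$.

\begin{lemma}\label{lem:rate}
Let $\lambda=\lambda_t\to\infty$ and $t'=\lceil\ln\lambda\rceil\,t$. Then
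$1/a_{t'}-1/a_t\sim\kappa\ln(t'/t)$.
\end{lemma}

\begin{proof}
We restart the process at row $s=\lfloor t/\lambda\rfloor$, and write $a=a_s$.
Lemma~\ref{lem:bounds} gives $a\ge c/\lambda$, $V_s\le C\ln\lambda/\lambda$ and
$\beta_s\le C\lambda^{-10}$. Applying Eq.~(\ref{slow}) $O(\ln\lambda)$ times, we
get $a_t\sim a_{t'}\sim a$. It therefore suffices to prove that
\begin{equation}
a_t-a_{t'}\sim\kappa a^2\ln(t'/t).
\label{want}
\end{equation}
Count the rows from $s$ on, and introduce the scales
\[
n_0=\lfloor t\lambda^{-1/4}\rfloor,\quad n_1=t-s,\quad n_2=t'-s,\qquad
R=\sqrt s\,\ln\lambda,\quad R'=\sqrt{n_0}\,\ln\lambda,\quad
w=\sqrt{n_2}\,\ln\lambda .
\]
Fix a site $o$ in row $n_2$ and measure horizontal positions from it. Let $\cW$
be the set of roots with $|x|\le w$, and let $\pi(x)=\Prob(o\in\cT_x)$. The mass
of $\pi$ on $|x|>w/2$ is smaller than any power of $1/\lambda$. By
Eq.~(\ref{gauss}), so is $G_s(x)$ for $|x|\ge R/2$.

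\emph{Step 1: simpler initial values.} Take a mesh of spacing
$\lfloor\lambda^{-3}\sqrt s\rfloor$ in the starting row, and let $\hat x$ be a
mesh point nearest to $x$. Put $\sigma(x)=\operatorname{sgn}u_s(\hat x)$ on
$\cW$ and $\sigma=0$ elsewhere. On $\cW$, Eq.~(\ref{grad}) gives
\[
\E|\sigma(x)-u_s(x)|\le\beta_s+\lambda^{-3}\sqrt s\,D_s\le C\lambda^{-3}.
\]
Run $\eta$ from $\sigma$ on an independent network. Let $I(\sigma)$ be the
indicator that the ancestor of $o$ in row $n_1$ has the value $1$ while $o$ has
the value $0$. Then $\E I(\sigma)$ is the value at $o$ of
$P^{n_2-n_1}\E(\eta_{n_1})_+-\E(\eta_{n_2})_+$. By Eq.~(\ref{contr}),
\begin{equation}
\E I(\sigma)=a_t-a_{t'}+O(\lambda^{-3}).
\label{step1}
\end{equation}

\emph{Step 2: only pairs contribute.} Put
\[
I_2(\sigma)=\sum_{x,y}\one\{\sigma(x)=1,\ \sigma(y)=-1\}\,I(\delta_x-\delta_y),
\]
where all terms use the same network. Call $(x,y)$ a \emph{candidate} if
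$\sigma(x)=1$, $\sigma(y)=-1$, $o\in\cT_x$, and $y$ survives to $n_1$. A nonzero
value of $\eta$ always equals the value of its root. Hence both $I(\sigma)$ and
$I_2(\sigma)$ lie between zero and the number of candidates. Call a candidate
\emph{clean} if all ones of $\sigma$ are within distance $R$ of $x$ and all
minus ones are within distance $R$ of $y$.

Let $\cG$ be the event that, among the roots in $\cW$,
\begin{enumerate}
\item[(a)] no two within distance $R$ both survive to $n_0$;
\item[(b)] no two within distance $3R'$ both survive to $n_1$;
\item[(c)] every interval of length $R'$ contains one which survives to $n_0$.
\end{enumerate}
We use Eq.~(\ref{reimer}) for (a) and (b), and the lazy walk of the total width
for (c). This gives
\[
\Prob(\cG^c)\le CwRp_{n_0}^2+CwR'p_{n_1}^2+C(w/R')\,e^{-cR'^2/n_0}
\le\lambda^{-1/8+o(1)} .
\]

Suppose that $\cG$ holds and that $(x,y)$ is a clean candidate. By (b) it is the
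only candidate, and $|x-y|>3R'$. By (c), some root lying strictly between the
ones and the minus ones survives to $n_0$. Its basin keeps the two signs apart
down to row $n_0$. By (a), the configuration in that row is then $1$ on $\cT_x$,
$-1$ on $\cT_y$, and $0$ elsewhere. The same is true for the initial values
$\delta_x-\delta_y$. Hence $I(\sigma)=I_2(\sigma)$ in this case. It follows that
\begin{equation}
|I(\sigma)-I_2(\sigma)|\le\#\{\text{unclean candidates}\}
+\one_{\cG^c}\,\#\{\text{candidates}\}.
\label{cand}
\end{equation}

Let $\cN$ be the number of roots in $\cW$ which survive to $n_1$. By
Eq.~(\ref{reimer}), $\E\cN^2\le\lambda^{o(1)}$. By Harris' inequality,
$\Prob(\sigma(x)=1,\sigma(y)=-1)\le a^2$. Since $\sigma$ is independent of the
network, the last term of Eq.~(\ref{cand}) has mean at most
\[
a^2\,\E[\cN;\cG^c]\le a^2\big(\E\cN^2\,\Prob(\cG^c)\big)^{1/2}=o(a^2).
\]

Let $U_x$ be the event that $\sigma$ has a one at distance greater than $R$ from
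$x$. By Eq.~(\ref{block}),
$\Prob(U_x)\le V_s(1+Cwp_s)\le\lambda^{-1/2+o(1)}$. This event says that
$u_s\ge1$ at one of $\lambda^{O(1)}$ mesh points, all at distance at least $R/2$
from $\hat x$. The number of those points with $u_s\ge1$, minus $\one_{U_x}$, is
an increasing function. So by Harris' inequality and Eq.~(\ref{cov}), the
covariance of $\one\{\sigma(x)=1\}$ and $\one_{U_x}$ is at most the sum of the
corresponding values of $G_s$, which is smaller than any power of $1/\lambda$.
Using Harris' inequality once more,
\[
\Prob(\sigma(x)=1,\ U_x,\ \sigma(y)=-1)\le a\,\Prob(\sigma(x)=1,\ U_x)
\le a^2\lambda^{-1/2+o(1)} .
\]
The same bound holds with the signs exchanged. The mean number of unclean
candidates is thus at most $a^2\lambda^{-1/2+o(1)}\E\cN=o(a^2)$. We conclude
that
\begin{equation}
\E I(\sigma)=\E I_2(\sigma)+o(a^2).
\label{step2}
\end{equation}

\emph{Step 3: the sum over pairs.} Let $\iota(x,y)=\E I(\delta_x-\delta_y)$ for
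$x\ne y$. By translation invariance and Eq.~(\ref{reimer}),
\[
\sum_x\iota(x,x+g)=\ell_{n_2}(g)-\ell_{n_1}(g),\qquad
\iota(x,y)\le\pi(x)\,p_{n_1}.
\]
Consider the contributions to $\sum_{x,y}\iota(x,y)$. The pairs with
$|x-y|\le R$ give at most $CRp_{n_1}=o(1)$. The pairs with $|x-y|>w/2$ give at
most $C\sqrt{n_2}/w=o(1)$, by Eq.~(\ref{tail}). Any other pair not contained in
$\cW$ has $|x|>w/2$, and these pairs give at most
$Cwp_{n_1}\sum_{|x|>w/2}\pi(x)=o(1)$. For $x,y\in\cW$ with $|x-y|>R$,
Eq.~(\ref{cov}) shows that
$\Prob(\sigma(x)=1,\sigma(y)=-1)=a^2+O(\lambda^{-10})$. Therefore
Eq.~(\ref{sumloss}) gives $\E I_2(\sigma)\sim\kappa a^2\ln(n_2/n_1)$. Together
with Eqs.~(\ref{step1}) and (\ref{step2}) this proves Eq.~(\ref{want}).
\end{proof}

To deduce Eq.~(\ref{goal}), start at a row $t_0$ with
$\lambda_{t_0}=\lambda_t^{1/2}+O(1)$, where $1/a_{t_0}\le C\lambda_t^{1/2}$.
Iterate Lemma~\ref{lem:rate} until row $t$ is passed. Each step increases
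$\lambda$ by $O(\ln\ln\lambda_t)$, and it increases $1/a$ by $\kappa+o(1)$ times
as much. Since $a$ is monotone, $1/a_t\sim\kappa\lambda_t$.

\begin{proof}[Proof of Theorem~\ref{th:log}]
For $u_0=N_0(x;k)-k$ we have $k/2\le v\le k/2+1/4$ and $\E u_0^4\le Ck^2$. So
$b$ is an absolute constant, and $\lambda_t=\ln(t/k^2)+O(1)$. We also have
$\Prob(u_t=\pm1)=a_t+O(\beta_t)$ and $\Prob(|u_t|\ge2)\le\beta_t$.
Equation~(\ref{main}) now follows from Eq.~(\ref{goal}).

Let $t\to\infty$ and $t/k^2\to0$. Then $P^tu_0$ has variance
$vq_t(0)\sim k/(2\sqrt{\pi t})\to\infty$, and it is asymptotically normal by
Lyapunov's theorem. The remainder $u_t-P^tu_0$ has variance $V_t-vq_t(0)$, which
is negligible by Eq.~(\ref{var}).
\end{proof}

\section{Recurrence of avalanches}

We say that an event is \emph{likely} if its probability tends to one as
$t\to\infty$.

\subsection{Absence of errors in a region}

\begin{lemma}\label{lem:box}
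Fix $M$ and let $k^2/t\to0$. It is likely that every site of $\cB_M$ topples
exactly $k$ times during $(0,k]$.
\end{lemma}

\begin{proof}
Let $s=\lceil t/M\rceil$ and $u=N(\,\cdot\,;k)-k$, so that $V_s\to0$. Fix a
large $A$, and consider the strip $|x|\le(M+4A)\sqrt t$. Call a site
\emph{steep} if the values of its parents differ by at least $2$. By
Eq.~(\ref{block}) it is likely that $u_s=0$ in the strip. By Eq.~(\ref{steep})
the mean number of steep sites in the strip below row $s$ is
$O(\sqrt t\,V_s)$. So it is likely that there are fewer than $\sqrt t$ of them.

Start a path $Y_n$ in row $s$ at the site nearest to $(M+2A)\sqrt t$. Suppose
that $u_n(Y_n)=0$. Unless the site $(n+1,Y_n+\frac12)$ is steep, it takes the
value $0$ for a favorable value of its height. This value is $1$ if
$u_n(Y_n+1)<0$, and $0$ otherwise. Let the path move to this site if the height
is favorable and the site is not steep. Otherwise let it move to $Y_n-\frac12$.
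Define a path $Y'_n$ on the left in the mirror way. By induction $u_n$ vanishes
on $[Y'_n,Y_n]$ as long as the paths have not met.

Each path differs from a simple random walk by at most the number of steep sites
it has encountered. With probability at least $1-CM/A^2$ both walks stay within
$A\sqrt t$ of their starting points for $Mt$ steps. Then, on the two likely
events above, the paths enclose $\cB_M$. Let $t\to\infty$ and then $A\to\infty$.
\end{proof}

\subsection{The river network}

\begin{proof}[Proof of Theorem~\ref{th:net}]
\emph{Step 1: the network.} Let $\psi(z)$ be the time of the first toppling of
the site $z$. Order the parents of $z$ by $\psi$, taking the left one first in
case of a tie. Let $z$ choose the first parent if $h(z)=1$ and the second if
$h(z)=0$. Given the driving and the heights in the higher rows, the choices in a
row are independent and fair. If both parents topple exactly once during
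$(0,1]$, then $\psi(z)$ equals the value of $\psi$ at the chosen parent.

By Lemma~\ref{lem:box} there is $M'=M'(t)\to\infty$, growing slowly, such that
it is likely that all sites of $\cB_{M'}$ topple exactly once during $(0,1]$.
Put $s=\lceil t/M'\rceil$. Our network uses the above choices in the rows $n>s$,
and fresh coins in the rows $n\le s$. It is then independent of the values of
$\psi$ in row $s$.

The ancestral lines of all sites of $\cB_M$ can be enclosed between two lines
started in its last row, one on each side. They therefore stay in
$|x|\le A\sqrt t$ with a probability which tends to one as $A\to\infty$,
uniformly in large $t$. In particular, it is likely that every site of $\cB_M$
has the same value of $\psi$ as its ancestor in row $s$.

Let $Z$ be the set of these ancestors, and put $d=\sqrt t\,(M')^{-1/4}$. Then
$d/\sqrt t\to0$ and $d/\sqrt s\to\infty$. A site of row $s$ has a descendant in
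row $\lceil t/M\rceil$ with probability $O(t^{-1/2})$. Hence $|Z|$ is bounded in
probability, and by Eq.~(\ref{reimer}) it is likely that the points of $Z$ are
more than $d$ apart. It is then also likely that they have different roots. So
the points of $Z$ correspond one to one to the basins which meet $\cB_M$.

\emph{Step 2: the phases.} For $\tau\le1$, Theorem~\ref{th:log} gives
$\E(N_s(x;\tau)-1)_+\le\E(N_s(x;1)-1)_+\to0$. Since $\E N_s(x;\tau)=\tau$,
\[
\Prob(\psi(s,x)\le\tau)=\Prob(N_s(x;\tau)\ge1)\to\tau .
\]
Take a fixed number of sites $x_i$ in row $s$, more than $d$ apart, and times
$\tau_i\le1$. Let $\tilde N_i$ be the value at $(s,x_i)$ of the recursion
(\ref{rec}) for the time $\tau_i$, with the value $0$ imposed wherever
$|x-x_i|\ge d/2$. The variables $\tilde N_i$ are independent, and
$\tilde N_i\le N_s(x_i;\tau_i)$. The mean of the difference is $\tau_i$ times
the probability that a random walk moves a distance $d/2$ within $s$ steps,
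which tends to zero. Thus the $\psi(s,x_i)$ converge in law to independent
uniform variables, uniformly in the positions.

The set $Z$ is a function of the network, which is independent of $\psi$ in row
$s$. Conditionally on the network, we can therefore couple the values of $\psi$
on $Z$ with independent uniform phases of the corresponding roots, so that the
largest difference tends to zero in probability. Give the other roots
independent uniform phases. It is likely that the values of $\psi$ on $Z$ are
distinct. Topplings belong to the same avalanche exactly when their times agree.
This proves (i) and (ii) for $k=0$.

\emph{Step 3: later periods.} Fix an integer $m>2/\varepsilon$, and divide each
period into $m$ equal parts. By stationarity and Lemma~\ref{lem:box}, it is
likely that
\[
N_n(x;k+j/m)-N_n(x;j/m)=k\qquad\text{for all }(n,x)\in\cB_M,\ 0\le j\le m .
\]
Then each site of $\cB_M$ topples once in $(k,k+1]$, and in the same part of the
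period as in $(0,1]$. By Step 2, the avalanches of $(0,1]$ which meet $\cB_M$
fall into different parts, with a probability which tends to one when first
$t\to\infty$ and then $m\to\infty$. By stationarity the same is true for
$(k,k+1]$. On these events the two periods divide $\cB_M$ into the same
avalanches, and the corresponding times differ by $k$ up to an error of $1/m$.
This proves (i) and (ii).

Finally, by Lemma~\ref{lem:box} for a larger $M$, it is likely that every site
of $\cB_M$ receives and loses exactly $2k$ grains during $(0,k]$. This is (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rep}]
Let $I$ be an interval of $\lceil\sqrt t\,\rceil$ sites around $x=0$ in row $t$.
Consider the avalanches of $(k,k+1]$ whose leftmost site in row $t$ lies in $I$.
By translation invariance their mean number is $|I|p_t$, which is of order one.
The number $\cN$ of basins with the same property has the same mean. It is at
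most the number of basins meeting $I$, so $\E\cN^2\le C$ by Eq.~(\ref{reimer}).

Enclose the roots of these basins between two ancestral lines, and bound the
basins of a fixed interval of roots by its two boundary walks. This shows that
all these basins avoid the sides and the last row of $\cB_M$, except with a
probability $\delta_M$, where $\delta_M\to0$ as $M\to\infty$ uniformly in large
$t$. Each row of an avalanche is an interval contained in the children of the
preceding row. Hence an avalanche which agrees with such a basin in $\cB_M$
agrees with it in all rows $n\ge t/M$.

Take $M>1/\varepsilon$, and apply Theorem~\ref{th:net} to the periods $0$, $k$
and $2k$. Outside an event of probability $\delta_M+o(1)$, each of the $\cN$
basins gives a different one of the avalanches under consideration, with both
copies. By the Cauchy-Schwarz inequality, the mean number of avalanches with
both copies is at least $|I|p_t-C(\delta_M+o(1))^{1/2}$. Let $t\to\infty$ and
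then $M\to\infty$.
\end{proof}

\subsection{Finite driving rates}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For $r\le1$ the avalanches pass through every row in the order in which their
grains were added \cite{TP}. The sequence of avalanches is therefore the same as
under Poisson driving of the cylinder, and only the clock differs. For $t<L$ the
sites which influence a given site of row $t$ do not wrap around the cylinder.
So Theorem~\ref{th:log} applies when the number of grains is Poisson with mean
$2kL$.

The number of grains added in $\lfloor2kL/r\rfloor$ steps differs from an
independent Poisson number of this mean by $O(\sqrt{kL})$ on average. Each grain
topples the given site with probability $1/(2L)$. The two numbers of topplings
therefore differ with probability $O(\sqrt{k/L})=o(1/\ln(t/k^2))$. This proves
the first claim.

If $t=o(L)$, then the sites which influence $\cB_M$ do not wrap around either.
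Up to the time $k+2$, the Poisson clock and the number of steps divided by
$2L/r$ differ by $O(\sqrt{(k+2)/L})\to0$ in probability. So
Theorem~\ref{th:net} carries over, and with it the proof of
Corollary~\ref{cor:rep}.
\end{proof}

\section{Conclusions and discussion}

We have proved that the randomly driven Dhar-Ramaswamy sandpile is, at large
scales, critical in space and periodic in time. The known correspondence between
one avalanche and one river basin extends to the dynamics: a single river
network describes all the large avalanches in a region, and its basins topple
once per period in a fixed random order.

The durations in the queue of Ref.~\cite{TP} are therefore not independent, even
asymptotically. Take $L^{2/3}\ll t\ll L$ and an avalanche which reaches row $t$.
If the durations were independent, the probability that one of the next $3L$
grains produces exactly the same duration would be $O(Lt^{-3/2})\to0$. By
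Corollary~\ref{cor:rate} this probability tends to one. The approach to the
limit is very slow. At $t=384$, the largest size simulated in Ref.~\cite{TP},
the leading term $2K/\ln t$ is still about $0.7$. This may explain why only weak
correlations were seen there.

The results also bear on the prediction problem of Ref.~\cite{Shah}. Record the
avalanches whose leftmost site in row $t$ lies in a window of width $\sqrt t$,
and raise an alarm of length $2\varepsilon$ centered one period after each of
them. The alarm is on for a fraction $O(\varepsilon)$ of the time. By
Corollary~\ref{cor:rep} it catches a fraction of these avalanches which tends to
one. In the limit of large depth, such events are thus perfectly predictable
from their own past record.

Several questions remain open. We have not treated dissipative defects. The
formulas of Ref.~\cite{TP} for the busy periods of the queue are neither proved
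nor refuted here. In higher dimensions Theorem~\ref{th:univ} gives the
concentration of the number of topplings, but we have not determined its rate or
the joint law of the avalanches.

\end{document}
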